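\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{result}{Result}
\newcommand{\ep}{\varepsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Geometrical Optics for Fluid Models with Interacting Sources and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a buffer that is drained at rate $c=\gamma N$ and fed by $N$ \textbf{on}-\textbf{off} sources. The switching rates are smooth, bounded, positive functions of the fraction of active sources and of the scaled buffer content. We assume a uniform stability condition, and that the sources have a single nondegenerate equilibrium when the buffer is empty. For $N\to\infty$ with $c$ not an integer, we prove an asymptotic formula for the joint stationary density. Its relative error tends to zero uniformly on compact subsets of the interior of the scaled state space, including points where rays cross or form caustics. On an open set of full measure it reduces to the contribution of one ray. For constant rates this set is the whole interior, and we obtain the ray expansion of Dominici and Knessl as a special case.
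\end{abstract}

\section{Introduction}

A fluid queue is a buffer whose content changes continuously, at a rate set by a random environment. In the model of Anick, Mitra and Sondhi \cite{AMS} the environment consists of $N$ independent sources, which turn \textbf{on} at rate $\lambda$ and \textbf{off} at rate $1$. If $Z(t)$ of them are \textbf{on}, the content $X(t)$ obeys
\begin{equation}
\dot X=Z-c\quad(X>0),\qquad \dot X=\max(Z-c,0)\quad(X=0). \label{dyn}
\end{equation}
The stationary distribution $F_k(x)=\Pr[X\le x,\ Z=k]$ is given in \cite{AMS} as a spectral sum. For large $N$, Weiss \cite{W} found the exponential decay rate of the overflow probability, and Morrison \cite{Mo} found its prefactor. Likhanov and Mazumdar \cite{LM} obtained prefactors for general independent sources in discrete time.

Dominici and Knessl \cite{DK} applied the ray method to the joint distribution. Their main formula \cite[Result 1]{DK} approximates $F_k(x)$ or $F_k(x)-F_k(\infty)$, according to the region, by
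\[
N^{-1}\mathbb K(y,z)e^{N\Psi(y,z)},\qquad x=Ny,\quad k=Nz,\quad c=N\gamma .
\]
Here $\Psi$ and $\mathbb K$ are computed along rays from the point $(0,\gamma)$, and the normalization comes from formal matching with a corner layer. The same authors analyzed the exact solution by the saddle point method in \cite{DK2}, and treated modulation by an $M/M/1$ queue in \cite{KD}.

Less is known when the sources react to each other or to the buffer. Maier \cite{Ma} considered weak feedback with $N$ fixed. Mandjes, Mitra and Scheinhardt \cite{MMS} analyzed threshold feedback schemes, also for many users. Scheinhardt, van Foreest and Mandjes \cite{SFM} let the rates depend continuously on the buffer content, and solved the case of two background states. We know of no sharp large $N$ formula for the joint distribution with rates of this kind.

The aim of this paper is to prove such a formula. We let both switching rates be smooth, bounded, positive functions of $(X/N,Z/N)$, subject to the stability and single equilibrium conditions (A1) and (A2) of Section 2. Then the sources are dependent, $Z$ need not be Markovian, and no spectral solution is available. The rays may also cross or focus. Result \ref{Runif} gives the density, with relative error $o(1)$, uniformly on every compact subset of the interior of the state space. It makes no assumption on the geometry of the rays. Result \ref{Rray} gives a single ray formula on an open set of full measure. Result \ref{RAMS} deduces the two ray formulas of \cite[Result 1]{DK} when the rates are constant. We obtain leading terms only, and we do not treat the boundary layers studied in \cite{DK}.

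Several of our tools have well known antecedents. The variational arguments follow the theory of semiconcave value functions \cite{CS}. The justification of WKB expansions where the action is smooth is classical for nondegenerate diffusions \cite{FS}. Laplace integrals at focal points appear in Molchanov's work \cite{Mol} and in Maslov's tunnel canonical operator (see \cite{AD}), and our integral is a real analogue of the Herman--Kluk formula \cite{HK}. Our gradient estimate adapts to a lattice the weighted functionals of H\'erau \cite{He} and Villani \cite{V}, used pointwise as in \cite{Ba}. The difficulties specific to this problem are that the noise is discrete, that it acts on one coordinate only, and that all rays start at a singular point of the boundary. We find the amplitude at that point from a telescoping flux identity, without solving the corner layer.

Section 2 describes the model, and Section 3 constructs the rays. Sections 4 and 5 deal with the boundary $x=0$ and the point $(0,\gamma)$. The main results are proved in Section 6. Section 7 considers models without feedback, and Section 8 gives a summary.

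\section{Problem statement}

Fix $0<\gamma<1$ and put $\ep=1/N$, $c=N\gamma$ and $m=\lfloor c\rfloor$. As in \cite{DK}, $c$ is not an integer; our estimates are uniform in $c-m$. We write
\[
w=(y,z),\qquad o=(0,\gamma),\qquad \D=[0,\infty)\times[0,1],\qquad \D^\circ=(0,\infty)\times(0,1),
\]
and call $w$ a lattice point if $Nz$ is an integer. The buffer obeys (\ref{dyn}). When $(\ep X,\ep Z)=w$, each \textbf{off} source turns \textbf{on} at rate $\lambda(w)$, and each \textbf{on} source turns \textbf{off} at rate $\mu(w)$. The functions $\lambda,\mu$ are $C^\infty$, positive and bounded on $\D$. Thus $Z$ jumps up at rate $Nb$ and down at rate $Nd$, where
\[
b=(1-z)\lambda(w),\qquad d=z\mu(w).
\]
We assume throughout:

\begin{itemize}
\item[(A1)] For some $\eta_0>0$, we have $b-d\le-\eta_0$ whenever $z\ge\gamma-\eta_0$.
\item[(A2)] The function $(b-d)(0,\cdot)$ has exactly one zero $\bar z$, and this zero is simple.
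\end{itemize}
Then $0<\bar z<\gamma$. For constant $\lambda$ and $\mu=1$ these conditions reduce to the usual one, $\lambda/(\lambda+1)<\gamma$. We set
\[
\rho=d(o)-b(o)>0,\qquad q_0=\ln[d(o)/b(o)]>0 .
\]
The letter $C$ denotes positive constants independent of $N$.

With $f^\pm(y,z)=f(y,z\pm\ep)$, the generator in $y>0$ and its adjoint are
\begin{align*}
\cL f&=(z-\gamma)f_y+Nb(f^+-f)+Nd(f^--f),\\
\cL^*f&=-(z-\gamma)f_y+N\left[(bf)^-+(df)^+-(b+d)f\right],
\end{align*}
where terms outside $\D$ are omitted. The associated Hamiltonian is
\[
H(w,\bp)=(z-\gamma)p+b(e^q-1)+d(e^{-q}-1),\qquad \bp=(p,q).
\]

Let $\chi_0(z)\in[0,1]$ be smooth, equal to $0$ for $z\le\gamma-\eta_0$ and to $1$ for $z\ge\gamma-\eta_0/2$. Put $U=\vartheta(\eta_0y/4+\int_\gamma^z\chi_0)$. For small $\vartheta>0$ we have $U\ge-1$, and (A1) gives
\begin{equation}
H(w,\nabla U)\le\vartheta\eta_0\left[\tfrac14(z-\gamma)-\tfrac12\chi_0\right]\le-2\eta\quad\text{on }\D \label{U}
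\end{equation}
for some $\eta>0$. Hence $\cL e^{NU}\le-\eta Ne^{NU}$ for large $N$. Every busy period starts from $X=0$, $Z=m+1$, so its length $\zeta$ satisfies
\begin{equation}
\Pr[\zeta>t]\le Ce^{N(1-\eta t)},\qquad \mathrm E\,\zeta\le C. \label{busy}
\end{equation}
The process is therefore regenerative with finite mean cycle, and has a unique stationary law. We define its density $g$ by
\[
\Pr[\ep X\in dy,\ \ep Z=z]=g(y,z)\,dy,\qquad y>0 .
\]
The equation $\cL^*g=0$ is a nonsingular linear system of ODEs, because $c$ is not an integer. So $g$ exists and is smooth in $y$ up to $y=0$.

Let $b_k=b(0,\ep k)$ and $d_k=d(0,\ep k)$. The atoms $F_k(0)$ vanish for $k>m$. With $j_{-1}=0$, the balance equations at $y=0$ are
\begin{equation}
(\ep k-\gamma)g(0,\ep k)=j_{k-1}-j_k,\qquad j_k=N\left[b_kF_k(0)-d_{k+1}F_{k+1}(0)\right]. \label{bal}
\end{equation}
In particular $0\le j_k\le j_m$ for $k\le m$, and $j_k=0$ for $k>m$. Busy periods begin at rate $j_m$. Write $\langle f\rangle=\sum_k\int_0^\infty f(y,\ep k)\,dy$. For $f$ smooth in $y$ and of bounded support, integration by parts and (\ref{bal}) give
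\begin{equation}
-\langle g\,\cL f\rangle=\sum_{k\le m}j_k\,(f^+-f)(0,\ep k). \label{green}
\end{equation}

Finally, let $\pi_k$ be the probability distribution with $\pi_{k+1}/\pi_k=b_k/d_{k+1}$. The Euler--Maclaurin formula and Laplace's method give, locally uniformly in $z=\ep k\in(0,1)$,
\begin{gather}
\pi_k\sim\sqrt\ep\,\kappa(z)e^{N\Phi(z)}, \label{pi}\\
\Phi(z)=\int_{\bar z}^z\ln\frac{b(0,v)}{d(0,v)}\,dv,\qquad
\kappa(z)=\sqrt{\frac{|\Phi''(\bar z)|}{2\pi}}\,\frac{b(0,\bar z)}{\sqrt{b(0,z)d(0,z)}}. \nonumber
\end{gather}

\section{The ray expansion}

\subsection{The eikonal and transport equations}

Let $S(\tau,w)$ and $a(\tau,w)>0$ be smooth. Taylor's formula gives
\begin{equation}
(\cL^*-\partial_\tau)(ae^{-NS})=O(\ep)\,ae^{-NS} \label{wkb}
\end{equation}
on compact sets, provided that
\begin{equation}
S_\tau+H(w,\nabla S)=0,\qquad \dot a=-\left(H_{zq}+\tfrac12H_{qq}S_{zz}\right)a. \label{eik}
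\end{equation}
The dot is the derivative along the characteristics $\dot w=H_\bp(w,\nabla S)$. This vector field has divergence $H_{zq}+H_{qq}S_{zz}$. If $\mathcal J$ is the Jacobian of a two-parameter family of characteristics, the transport equation therefore says that
\begin{equation}
a\,|\mathcal J|^{1/2}\exp\left(\tfrac12\int H_{zq}\,d\tau\right)\quad\text{is constant along each of them.} \label{liou}
\end{equation}

\subsection{The rays from $(0,\gamma)$}

For $s\in\mathbb R$, the \emph{ray} $s$ is the solution of
\begin{equation}
\dot\br=H_\bp,\qquad \dot\bp=-H_w,\qquad \br(s,0)=o,\qquad \bp(s,0)=(-s,q_0). \label{ham}
\end{equation}
It has $H=0$, and $\dot z=\rho$ at $t=0$. Let $\mathcal A$ be the open set of $\sigma=(s,t)$, $t>0$, such that the ray exists up to time $t$ and lies in $\D^\circ$ during $(0,t]$. We write $\br'$ and $\bp'$ for the Jacobian matrices with respect to $\sigma$, and define
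\begin{gather}
I(\sigma)=\int_0^t\bp\cdot\dot\br\,dt,\qquad J(\sigma)=\det\br'=y_sz_t-z_sy_t, \nonumber\\
B(\sigma)=\kappa(\gamma)\sqrt{\frac{\rho}{2\pi}}\,
\exp\left[-\frac12\int_0^t\left(b_ze^q-d_ze^{-q}\right)dt\right], \label{B}\\
S^M_\sigma(w)=I(\sigma)+\bp(\sigma)\cdot(w-\br(\sigma))+\frac M2|w-\br(\sigma)|^2. \label{SM}
\end{gather}
The integrand in (\ref{B}) is $H_{zq}$. Since $\partial_t(I_s-\bp\cdot\br_s)=\partial_sH=0$, we have
\begin{equation}
dI=\bp\cdot d\br. \label{dI}
\end{equation}
The map $\sigma\mapsto(\br,\bp)$ is injective on $\mathcal A$, as we see by following (\ref{ham}) backward to $o$. It is also an immersion, because its two partial derivatives solve the linearized system and are independent at $t=0$.

\subsection{The function $\Psi$}

Several rays may reach the same point, so we define the exponent variationally. A \emph{path} is an absolutely continuous curve with $\dot y=z-\gamma$. Its action is $\int L(w,\dot z)\,dt$, where
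\begin{align}
L(w,v)&=\sup_q\left\{qv-b(e^q-1)-d(e^{-q}-1)\right\} \nonumber\\
&=\min\left\{\ell(v_+,b)+\ell(v_-,d):\ v_\pm\ge0,\ v_+-v_-=v\right\} \label{L}
\end{align}
and $\ell(v,b)=v\ln(v/b)-v+b$. For every $\bp$,
\begin{equation}
L(w,\dot z)\ge\bp\cdot\dot w-H(w,\bp), \label{young}
\end{equation}
with equality exactly when $\dot z=H_q$. In particular $L\ge|v|-C$. When $y$ is bounded and $z$ stays away from $0$ and $1$, the function $L$ is smooth and
\begin{equation}
|L_y|+|L_z|+|L_v|\le C(1+|v|). \label{growth}
\end{equation}
For a path in this range, Hamilton's equations are equivalent to
\begin{equation}
q=L_v,\qquad \dot q=L_z-p,\qquad \dot p=L_y. \label{EL}
\end{equation}
Let $V(w)$ be the infimum of the action over paths in $\D$ from $o$ to $w$, of any duration, and put
\[
\Psi(w)=\Phi(\gamma)-V(w).
\]
We have $V<\infty$ in $\D^\circ$, since a path can wait at a level above $\gamma$ and then move quickly to its final level.

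We use the following case of the theorem of Dupuis, Ellis and Weiss \cite{DEW}, which allows rates to vanish. Extend $b,d$ to the plane by their values at the nearest point of $\D$, and remove the reflection at $y=0$. On a fixed time interval, the paths from $o$ with action at most a given constant form a compact set in the uniform topology. If the initial point of the scaled process tends to $o$, then for each closed set $E$ of trajectories, $\limsup\ep\ln\Pr[E]$ is at most minus the infimum of the action over the paths from $o$ in $E$.

By (\ref{U}) and (\ref{young}), a path in $\D$ from $o$ to $w$ of duration $T$ has
\begin{equation}
\text{action}\ \ge\ U(w)+2\eta T. \label{time}
\end{equation}
Thus bounded action implies bounded duration. Paths can be prolonged at no cost by $\dot z=b-d$, so the compactness just quoted applies. It shows that $V$ has compact sublevel sets in $\D$, and that optimal paths exist wherever $V<\infty$.

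We also need a perturbation formula. Consider a solution of Hamilton's equations that lies in $\D^\circ$ during $[t_1,t_2]$. Replacing $(y,z)$ by $(y+\varphi,z+\dot\varphi)$, with $\varphi$ a cubic polynomial, we can move its endpoints by arbitrary small vectors $e_1,e_2$. By (\ref{EL}) the first variation of $L$ is the derivative of $p\varphi+q\dot\varphi$. Hence the action changes by
\begin{equation}
\bp(t_2)\cdot e_2-\bp(t_1)\cdot e_1+O(|e_1|^2+|e_2|^2). \label{pert}
\end{equation}

We now show that an optimal path to $w\in\D^\circ$, of duration $T$, is a ray. If $y(t_1)=0$ with $0<t_1<T$, then $\dot y(t_1)=0$ and the path is back at $o$. By (\ref{time}), deleting this loop lowers the action. So $y>0$ on $(0,T]$.

Suppose that the path meets $z=0$ or $z=1$. Choose $\varphi\in C_c^\infty(0,T)$ with $\dot\varphi=-1$ on a small neighborhood $T_1$ of $\{t:z=1\}$, and $\dot\varphi=1$ on a small neighborhood $T_0$ of $\{t:z=0\}$. For small $\delta>0$, the path $(y+\delta\varphi,z+\delta\dot\varphi)$ lies in $\D$ and has the same endpoints. Outside $T_0\cup T_1$ the action changes by $O(\delta)$, by (\ref{growth}). On $T_1$ we keep the minimizing $v_\pm$ in (\ref{L}). They are integrable, and $v_+=0$ a.e.\ where $z=1$. The action on $T_1$ thus changes by at most
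\[
C\delta-\int_{T_1}v_+\ln\left(1+\frac{\delta}{1-z}\right)dt .
\]
If $z$ reaches $1$, then $\int_{T_1}v_+(1-z)^{-1}dt=\infty$, because $v_+\ge\max(\dot z,0)$. By monotone convergence the displayed quantity, divided by $\delta$, tends to $-\infty$. The same argument applies on $T_0$. This contradicts optimality, so $0<z<1$ throughout.

By (\ref{growth}) we may now differentiate the action, which gives
\[
\int_0^T(L_y\varphi+L_z\dot\varphi+L_v\ddot\varphi)\,dt=0,\qquad\varphi\in C_c^\infty(0,T).
\]
This is (\ref{EL}) in the sense of distributions, with $p$ defined as $L_z-\dot q$. Since $L_y$ and $L_z$ are integrable, $p$ and $q$ are absolutely continuous on $[0,T]$, and Hamilton's equations hold classically. Along the path, $\frac{d}{dt}V=L=\bp\cdot\dot w-H$. By (\ref{pert}), at each of its points in $\D^\circ$ the function $V$ is touched from above by a quadratic with gradient $\bp$. Hence $\frac{d}{dt}V=\bp\cdot\dot w$ and $H=0$. At $t=0$ this forces $q=0$ or $q=q_0$. The first choice gives $\dot z=-\rho$ and makes $y$ negative. So the path is a ray, and the set
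\[
\cM(w)=\{\sigma\in\mathcal A:\ \br(\sigma)=w,\ I(\sigma)=V(w)\}
\]
is nonempty.

It follows from (\ref{pert}) that $V$ is upper semicontinuous, hence continuous, in $\D^\circ$. Moreover, for compact $\cN'\subset\mathcal A$ and $\mathcal Q\subset\D^\circ$, there is $M_0>0$ such that
\begin{equation}
V(w)\le S^{M_0}_\sigma(w),\qquad \sigma\in\cN',\quad w\in\mathcal Q. \label{upper}
\end{equation}
For $w$ near $\br(\sigma)$ this is (\ref{pert}), and for other $w$ it suffices to increase $M_0$.

Now let $w_n\to w\in\D^\circ$ and $(s_n,t_n)\in\cM(w_n)$. Along a subsequence the corresponding paths converge uniformly to an optimal path for $w$, and $t_n$ has a positive limit. These paths stay away from $z=0,1$, so $L_y$, $L_z$ and $q$ are bounded in $L^1$ by (\ref{growth}). Then (\ref{EL}) gives $q(t)=s_nt+O(1)$, so $s_n$ is bounded. Therefore
\begin{equation}
\text{a subsequence of }(s_n,t_n)\text{ converges to a point of }\cM(w). \label{usc}
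\end{equation}
In particular $\cM(\mathcal K)=\bigcup_{w\in\mathcal K}\cM(w)$ is compact for compact $\mathcal K\subset\D^\circ$. By (\ref{upper}), $V$ is locally Lipschitz in $\D^\circ$.

\subsection{Regular points}

We call $w\in\D^\circ$ \emph{regular} if $\cM(w)$ is a single point $\sigma$ and $J(\sigma)\ne0$. On the set $\mathfrak R$ of regular points we put
\begin{equation}
A(w)=\frac{B(\sigma)}{\sqrt{|J(\sigma)|}},\qquad \tilde g=Ae^{N\Psi}. \label{A}
\end{equation}
By (\ref{usc}) and the inverse function theorem, $\mathfrak R$ is open and $\sigma$ depends smoothly on $w\in\mathfrak R$. There $\nabla V=\bp$ by (\ref{dI}), and $(S,a)=(V,A)$ solves (\ref{eik}) by (\ref{liou}).

If $V$ is differentiable at $w$, then (\ref{upper}) gives $\bp(\sigma)=\nabla V(w)$ for every $\sigma\in\cM(w)$. So $\cM(w)$ is a single point. By the theorems of Rademacher and Sard, almost every point is regular.

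Next let $(s,t)\in\cM(w)$ and $\sigma_1=(s,t_1)$ with $0<t_1<t$. We apply (\ref{pert}) on $[t_1,t]$ with $e_2=0$. Optimality then gives $V\ge S^{-M}_{\sigma_1}$ near $\br(\sigma_1)$, for large $M$. Together with (\ref{upper}), this makes $V$ differentiable at $\br(\sigma_1)$, so $\cM(\br(\sigma_1))=\{\sigma_1\}$. Suppose that $\br'(\sigma_1)e=0$ with $e\ne0$. Then $n=\bp'(\sigma_1)e\ne0$. At the point $w_\delta=\br(\sigma_1)-\delta n/(2M)$ we find from (\ref{dI}) that
\[
0\le S^M_{\sigma_1+\delta e}(w_\delta)-S^{-M}_{\sigma_1}(w_\delta)=-\frac{\delta^2|n|^2}{4M}+O(\delta^3),
\]
which is impossible for small $\delta$. Thus $J(\sigma_1)\ne0$. We collect these facts.

\begin{result}\label{Rgeom}
Every point of $\D^\circ$ is reached by an optimal path, and every such path is a ray. The set $\mathfrak R$ is open and has full measure in $\D^\circ$, and $\Psi$ and $A$ are smooth on it. If $(s,t)\in\cM(w)$, then $\br(s,t_1)\in\mathfrak R$ for $0<t_1<t$.
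\end{result}

\section{The boundary $x=0$}

\subsection{The empty buffer}

Put $\nu_k=F_k(0)/\pi_k$ and $\bar k=\lfloor N\bar z\rfloor$. Then
\begin{equation}
j_k=Nb_k\pi_k(\nu_k-\nu_{k+1}),\qquad \nu_{m+1}=0. \label{tele}
\end{equation}
Hence $\nu_k$ is nonincreasing and $j_m\le CN\pi_m\nu_{\bar k}$. By (A2), $\pi_k\le C\pi_i$ when $i$ lies between $k$ and $\bar k$. Also $b_i\ge1/C$ for $i\le m$. Summing the differences $\nu_i-\nu_{i+1}$ therefore gives
\[
|F_k(0)-\nu_{\bar k}\pi_k|\le Cj_m,\qquad k\le m .
\]
We have $1-\sum_kF_k(0)=j_m\mathrm E\,\zeta\le Cj_m$, and $\sum_{k\ge m}\pi_k$ is exponentially small. It follows that $\nu_{\bar k}\to1$. Using (\ref{pi}) we conclude that
\begin{equation}
j_m\le CN\pi^*,\qquad \nu_{k_1}\to1, \label{nu}
\end{equation}
where $\pi^*=\sqrt\ep\,\kappa(\gamma)e^{N\Phi(\gamma)}$ and $k_1=m-\lfloor N^{1/3}\rfloor$.

\subsection{Exponential bounds}

Let $E\subset\D$ be closed. The stationary probability of $E\cap\{y>0\}$ is $j_m$ times the mean time spent in $E$ during a busy period. For any $T$, this mean is at most
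\[
T\Pr[E\text{ is visited before time }\min(T,\zeta)]+\mathrm E\max(\zeta-T,0).
\]
We bound the first term by \cite{DEW} and the second by (\ref{busy}), and let $T\to\infty$. This gives
\begin{equation}
\limsup_{N\to\infty}\ep\ln\langle g1_E\rangle\le\sup_E\Psi. \label{ld}
\end{equation}

We need a pointwise version. If $|k-c|\ge1/2$, the equation $\cL^*g=0$ shows that $g(\cdot,\ep k)$ decreases at a relative rate at most $CN^2$ in the direction of the drift. So $g(y,\ep k)$ is at most $CN^2$ times its integral over an adjacent interval of length $\ep^2$.

If $|k-c|<1/2$, this bound applies to $k\pm1$. On the interval of length $\ep$ upstream of $y$, pick a point where $g(\cdot,\ep k)$ does not exceed its average. Downstream of that point, $g$ can increase only where $(b+d)g\le(bg)^-+(dg)^+$. So $g(y,\ep k)$ is bounded by that average or by $C$ times the nearby values on the levels $k\pm1$.

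In both cases, (\ref{ld}) and the continuity of $\Psi$ give
\begin{equation}
g(w)\le e^{N\Psi(w)+o(N)}\quad\text{locally uniformly in }\D^\circ. \label{crude}
\end{equation}

\section{The corner at $(0,\gamma)$}

In this section we prove that $g\sim\tilde g$ on an initial part of every ray. We first compute Gaussian averages of $g/\tilde g$. We then show that this ratio is smooth enough to be determined by its averages.

\subsection{Adjoint solutions}

Fix $s_*>0$, extend $\lambda,\mu$ smoothly across $y=0$ near $o$, and let $Q_\delta=\{|y|\le\delta,\ |z-\gamma|\le\delta\}$. For $|s|\le s_*$, let $W=W^s$ solve the noncharacteristic Cauchy problem
\[
H(w,\nabla W)=0,\qquad W(y,\gamma)=-sy,\qquad W_z(y,\gamma)=\ln\frac{d(y,\gamma)}{b(y,\gamma)} .
\]
It is smooth in $(s,w)$ on a fixed box $Q_{\delta_0}$, where we may assume that $H_q(w,\nabla W)\ge\rho/2$ and $W_z\ge q_0/2$. Its characteristic through $o$ is the ray $s$. Let $a^*=1$ on $z=\gamma$, and let $\dot a^*=-\frac12H_{qq}W_{zz}a^*$ along the characteristics. Taylor's formula gives
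\begin{equation}
\cL h=O(\ep)h,\qquad h=a^*e^{NW}. \label{h}
\end{equation}

Consider a path in $\D$ from $o$ to $w\in Q_{2\delta}$ with action at most $W(w)=O(\delta)$. By (\ref{time}) and $L\ge|v|-C$, its duration and length are $O(\delta)$. For small $\delta$ it stays in $Q_{\delta_0}$. Then (\ref{young}) with $\bp=\nabla W$ shows that its action equals $W(w)$ and that it follows the ray $s$. Hence
\begin{equation}
V\ge W^s\text{ on }Q_{2\delta}\cap\D,\text{ with equality exactly on the initial arc of the ray }s, \label{cal}
\end{equation}
and this arc is optimal. For small $\delta$ it leaves $Q_\delta$ through the side $z=\gamma+\delta$. Let $\Omega$ be the union, over $|s|<s_*$, of the parts of these arcs with $\gamma<z<\gamma+\delta$. By Result \ref{Rgeom}, $\Omega$ is an open subset of $\mathfrak R$.

Label the characteristics of $W$ by their starting points $(y_0,\gamma)$, and let $J_W=\det\partial(y,z)/\partial(y_0,t)$. On the ray $s$,
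\[
a^*=\sqrt{\rho/J_W}\,\exp\left(\tfrac12\int_0^tH_{zq}\,dt\right).
\]
The derivative $W_s$ is constant along characteristics, so $W_s=-y_0$ and $W_{sy}=-\dot z/J_W$. If $s(w)$ is the label of the ray through $w\in\Omega$, then $s_y=\dot z/J$ and $V_y=W_y^{s}$ at $s=s(w)$. Differentiating the last identity, we obtain on the ray $s$
\begin{equation}
D:=(V-W^s)_{yy}=-\frac{\dot z^2}{JJ_W},\qquad Aa^*\dot z=\rho\,\kappa(\gamma)\sqrt{\frac{D}{2\pi}}. \label{match}
\end{equation}
Here $D>0$ by (\ref{cal}), so $J<0$.

\subsection{The flux identity}

Let $w_N=(y_N,\ep k_0)$ be lattice points tending to $w_*=(y_*,z_*)\in\Omega$, and take $s=s(w_N)$ in (\ref{h}). Let $\chi\ge0$ be smooth, equal to $1$ on $Q_\delta$ and supported inside $Q_{2\delta}$. Put $\psi(\ep k)=\min(1,\varrho^{k-k_0})$, with a fixed $\varrho<1$ close to $1$. Then
\[
\cL(\psi h)=\psi\cL h-N\varpi h,\qquad
\varpi=b\frac{h^+}{h}(\psi-\psi^+)-d\frac{h^-}{h}(\psi^--\psi).
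\]
We have $\varpi=0$ for $k<k_0$. Since $H_q\ge\rho/2$, we have $\psi/C\le\varpi\le C\psi$ for $k\ge k_0$. At $y=y_*+o(1)$, the sum of $\varpi$ over $k$ tends to $be^q-de^{-q}=\dot z$, evaluated at $w_*$.

We use $f=\chi\psi h$ in (\ref{green}). For $k_1\le k\le m+1$ we have, uniformly,
\[
h(0,\ep k)\sim e^{q_0(k-c)},\qquad \pi_k\sim\pi^*e^{-q_0(k-c)} .
\]
So $b_k\pi_k(h^+-h)\sim\rho\pi^*$ for $k_1\le k\le m$. By (\ref{tele}), these terms of (\ref{green}) are nonnegative and telescope to $(1+o(1))N\rho\pi^*\nu_{k_1}$. The terms with $k<k_1$ contribute $o(j_m)$, because $W_z\ge q_0/2$.

At each point of $\D$ in the support of $\nabla\chi$, either $V>W^{s(w_*)}$ or $z>z_*$. In the second case $\psi$ is exponentially small nearby. Covering this support by finitely many small closed sets and using (\ref{ld}), we see that commuting $\cL$ with $\chi$ costs $O(\pi^*e^{-N/C})$. With (\ref{nu}) we obtain
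\begin{equation}
N\langle\chi\varpi hg\rangle-\langle\chi\psi g\,\cL h\rangle\sim N\rho\pi^*. \label{flux0}
\end{equation}

The same derivation applies to $h_1=e^{\gamma-z}h$, which satisfies $-\cL h_1\ge\rho h_1/4$ for large $N$. Both terms on the left of (\ref{flux0}) are then nonnegative, so $\langle\chi\psi hg\rangle\le CN\pi^*$. Returning to $h$, we see from (\ref{h}) that the second term in (\ref{flux0}) is $O(\pi^*)$. Thus
\begin{equation}
\langle\chi\varpi hg\rangle\sim\rho\pi^*. \label{flux}
\end{equation}

Set $u=g/\tilde g$. On the level $k=k_0$ we have $V-W=O(|y-y_N|^2)$ near $y_N$. Keeping only this level in (\ref{flux}), and recalling that the sequence $w_N$ was arbitrary, we get
\begin{equation}
\int_{y-\sqrt\ep}^{y+\sqrt\ep}u(v,z)\,dv\le C\sqrt\ep\quad\text{locally uniformly in }\Omega. \label{window}
\end{equation}

\subsection{A gradient estimate}

We work at the lattice points of a closed disc $\mathcal B\subset\Omega$. By (\ref{wkb}), $\cG u=-\mathfrak c u$, where
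\[
\cG f=-(z-\gamma)f_y+N\beta_+(f^+-f)+N\beta_-(f^--f),
\]
\[
\beta_+=(d\tilde g)^+/\tilde g,\qquad \beta_-=(b\tilde g)^-/\tilde g,\qquad \mathfrak c=\cL^*\tilde g/\tilde g .
\]
The functions $\beta_\pm$, $1/\beta_\pm$, $\mathfrak c$ and their first derivatives are bounded uniformly in $N$. Define
\[
\Gamma(f)=\cG(f^2)-2f\cG f=N\beta_+(f^+-f)^2+N\beta_-(f^--f)^2,
\]
and let $u_1=N(u^+-u)$ and $u_2=u_y$. Differencing and differentiating the equation for $u$ gives
\[
\cG u_1=u_2^++O(u+|u_1|+|u_1^+|),\qquad \cG u_2=O(u+|u_1|+|u_1^-|+|u_2|).
\]
Since $(f^\pm-f)^2\le C\ep\Gamma(f)$, the quantities $R_1=\cG u_1-u_2$ and $R_2=\cG u_2$ satisfy
\begin{align*}
R_1^2&\le C\left[u^2+u_1^2+\ep\Gamma(u_1)+\ep\Gamma(u_2)\right],\\
R_2^2&\le C\left[u^2+u_1^2+u_2^2+\ep\Gamma(u_1)\right].
\end{align*}

For $\tau>0$ consider
\[
\mathcal F=12\tau u_1^2+\tau^2u_1u_2+\tfrac1{12}\tau^3u_2^2\ \ge\ 6\tau u_1^2+\tfrac1{24}\tau^3u_2^2 .
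\]
The same lower bound applies to the jumps of $(u_1,u_2)$. Therefore
\begin{align*}
(\cG-\partial_\tau)\mathcal F\ge{}&6\tau\Gamma(u_1)+\tfrac1{24}\tau^3\Gamma(u_2)+\tfrac34\tau^2u_2^2+22\tau u_1u_2-12u_1^2\\
&+(24u_1+\tau u_2)\tau R_1+(u_1+\tfrac16\tau u_2)\tau^2R_2\\
\ge{}&6\tau\Gamma(u_1)+\tfrac1{24}\tau^3\Gamma(u_2)+\tfrac12\tau^2u_2^2-C(u_1^2+\tau^2R_1^2+\tau^4R_2^2).
\end{align*}
This is at least $-C(u^2+u_1^2)$ when $C_1\ep\le\tau\le\tau_1$, for a large constant $C_1$ and a small constant $\tau_1$. Also $\cG(u^2)\ge\ep u_1^2/C-Cu^2$. For a large constant $\Lambda$, the function $\mathcal E=\Lambda u^2+\ep\mathcal F$ thus satisfies
\[
(\cG-\partial_\tau)\mathcal E\ge-Cu^2,\qquad C_1\ep\le\tau\le\tau_1 .
\]
On $\mathcal B$ we have $z-\gamma\ge1/C$, so the equation for $u$ gives $|u_1|+|u_2|\le CN\max(u,u^+,u^-)$. Hence $\mathcal E\le C(1+N\tau)\max(u,u^+,u^-)^2$.

Start the process with generator $\cG$ at $w$, and let the time argument of $\mathcal E$ decrease from $\tau$. Stop when this argument reaches $C_1\ep$, or when the process has moved a distance $C_2\tau$. The second event requires at least $(C_2-1)N\tau$ jumps, so for large $C_2$ it has probability at most $e^{-N\tau}$. Dynkin's formula now yields
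\begin{equation}
\tau^{1/2}|u_1(w)|+\tau^{3/2}|u_2(w)|\le C\sqrt N\sup_{|w'-w|\le2C_2\tau}u(w'), \label{grad}
\end{equation}
whenever $C_1\ep\le\tau\le\tau_1$ and the disc on the right lies in $\mathcal B$.

Let $l(w)$ be the distance from $w$ to $\partial\mathcal B$, and put $\mathsf m=\sup_{\mathcal B}l^{3/2}u<\infty$. Since $u_y\ge-CNu$, (\ref{window}) gives $u\le C\sqrt N$. So $l^{3/2}u$ is bounded where $l=O(\ep)$. At any other $w$, take $\tau$ to be a small fixed multiple of $l=l(w)$. Consider the horizontal segment from $w$ of length $\vartheta\sqrt\ep\,l^{3/2}$, with $0<\vartheta<1$. On it $|u_y|\le C\sqrt N\,\mathsf m\,l^{-3}$ by (\ref{grad}). The mean of $u$ over it is at most $C/(\vartheta l^{3/2})$ by (\ref{window}). Hence $\mathsf m\le C\vartheta\mathsf m+C/\vartheta$, and a small $\vartheta$ gives $\mathsf m\le C$. Using (\ref{grad}) once more, we obtain
\begin{equation}
u\le C,\qquad |u_y|+N|u^+-u|\le C\sqrt N\qquad\text{locally uniformly in }\Omega. \label{equi}
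\end{equation}

\subsection{Matching the corner and the rays}

By (\ref{equi}), along a subsequence $u(y_N+\sqrt\ep\,\xi,\ \ep k_0+\ep i)$ converges locally uniformly to a bounded continuous function $u_\infty(\xi)$. The limit is the same for every fixed integer $i$.

By (\ref{ld}), (\ref{cal}) and the decay of $\psi$, the complement of any fixed neighborhood of $w_*$ is negligible in (\ref{flux}). In a small neighborhood we can use dominated convergence, since $u$ is bounded, $D>0$ and $\varpi\le C\psi$. With (\ref{match}), the limit of (\ref{flux}) is
\[
\sqrt{\frac D{2\pi}}\int_{-\infty}^\infty u_\infty(\xi)e^{-D\xi^2/2}d\xi=1 .
\]
Replacing $y_N$ by $y_N+\sqrt\ep\,\xi_0$ gives the same identity for every translate of $u_\infty$. So the convolution of $u_\infty-1$ with a Gaussian vanishes. The Fourier transform of a Gaussian has no zeros, and hence $u_\infty\equiv1$. We conclude that
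\begin{equation}
g\sim\tilde g\quad\text{locally uniformly in }\Omega. \label{short}
\end{equation}

\section{The interior of the domain}

\subsection{Propagation along characteristics}

In $\D^\circ$ we can write $\cL^*=\hat\cL+\mathfrak c_0$, where $\mathfrak c_0=N(b^-+d^+-b-d)$ is locally bounded. The operator $\hat\cL$ generates a process $\hat w$ with $\dot y=\gamma-z$, which jumps up at rate $Nd^+$ and down at rate $Nb^-$. Fix $\tau_0>0$ and an open set $\cO$ with compact closure in $\D^\circ$. Let $T$ be the smaller of $\tau_0$ and the exit time from $\cO$, and put
\[
\cT_wf=\mathrm E_w\left[f(-T,\hat w_T)\exp\int_0^T\mathfrak c_0(\hat w_t)\,dt\right].
\]
This is a positive linear functional, and $\cT_wg=g(w)$ by the Feynman--Kac formula.

Let $f=ae^{-NS}$, where (\ref{eik}) holds near $[-\tau_0,0]\times\overline\cO$. Let $\mathfrak e=(\cL^*-\partial_\tau)f/f=O(\ep)$. The stopped process $f(-t,\hat w_t)\exp\int_0^t(\mathfrak c_0-\mathfrak e)$ is a positive martingale. Therefore
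\begin{equation}
\cT_wf=(1+O(\ep))f(0,w). \label{T1}
\end{equation}
Changing the measure by this martingale multiplies the jump rates by $f^\pm/f=e^{\mp S_z}+O(\ep)$. The drift of $\hat w$ becomes $-H_\bp(w,\nabla S)+O(\ep)$, and its jumps have size $\ep$ and rate $O(N)$. By the exponential martingale inequality and Gronwall's lemma, $\hat w$ then follows a characteristic backward to any fixed accuracy, except with exponentially small probability.

Suppose that the characteristic ending at $(0,w)$ stays in a compact subset of $\cO$ during $[-\tau_0,0]$. Let $\mathcal U$ be a neighborhood of its starting point, and $E=\{-\tau_0\}\times\mathcal U$. Then
\begin{equation}
\cT_w(f1_{E^c})\le Ce^{-N/C}f(0,w). \label{T2}
\end{equation}
Both (\ref{T1}) and (\ref{T2}) are uniform over compact families of such data.

\subsection{A single ray}

Let $w_N\to w_*\in\mathfrak R$, with $\cM(w_*)=\{(s,t)\}$. Take $s_*>|s|$, and choose $0<t_1<t$ with $\br(s,t_1)\in\Omega$. By Result \ref{Rgeom}, the arc of the ray between times $t_1$ and $t$ has a bounded neighborhood $\cO$ with closure in $\mathfrak R$. Take $\tau_0=t-t_1$, $f=\tilde g$, and a compact neighborhood $\mathcal U\subset\Omega\cap\cO$ of $\br(s,t_1)$. On $E$ we have (\ref{short}), and off $E$ we have (\ref{crude}). By (\ref{T1}) and (\ref{T2}),
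\[
g(w_N)=(1+o(1))\cT_{w_N}(\tilde g1_E)+O\left(e^{o(N)}\cT_{w_N}(\tilde g1_{E^c})\right)\sim\tilde g(w_N).
\]

We can integrate this in $y$. Suppose that $\Psi_y(w_*)<0$, and that $\Psi(y,z_*)<\Psi(w_*)$ for all $y>y_*$. The sublevel sets of $V$ are compact, so by (\ref{ld}) the range $y\ge y_*+\delta$ is negligible on the levels near $z_*$. On the remaining interval we apply Laplace's method at an endpoint. The interval $[0,y_*]$ is treated in the same way, and for $z_*>\gamma$ there is no atom at $y=0$. This proves the first main result.

\begin{result}\label{Rray}
Under the assumptions of Section 2, and with $A$ given by (\ref{B}) and (\ref{A}),
\begin{equation}
g(w)=(1+o(1))\,A(w)e^{N\Psi(w)} \label{main1}
\end{equation}
uniformly over the lattice points of any compact subset of $\mathfrak R$.

Let $w_N=(\ep x,\ep k)\to w_*=(y_*,z_*)\in\mathfrak R$. If $\Psi_y(w_*)<0$ and $\Psi(y,z_*)<\Psi(w_*)$ for all $y>y_*$, then
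\[
F_k(\infty)-F_k(x)\sim-\ep\,\frac{A(w_N)}{\Psi_y(w_N)}\,e^{N\Psi(w_N)} .
\]
If $z_*>\gamma$, $\Psi_y(w_*)>0$ and $\Psi(y,z_*)<\Psi(w_*)$ for all $0\le y<y_*$, then
\[
F_k(x)\sim\ep\,\frac{A(w_N)}{\Psi_y(w_N)}\,e^{N\Psi(w_N)} .
\]
\end{result}

\subsection{Crossing rays and caustics}

We now drop the assumption of regularity. Let $\mathcal K\subset\D^\circ$ be compact, and let $\cN\subset\mathcal A$ be a compact set with $\cM(\mathcal K)$ in its interior. Choose a compact $\cN'\subset\mathcal A$ with $\cN$ in its interior, and a closed rectangle $\mathcal Q\subset\D^\circ$ with $\mathcal K\cup\br(\cN')$ in its interior. Take $M_0$ from (\ref{upper}), fix $M\ge M_0+2$, and put
\[
J_M(\sigma)=\det(M\br'-\bp').
\]
Let $w_N\to w_*\in\mathcal K$ be lattice points.

We first check that $J_M(\sigma)\ne0$ for $\sigma\in\cM(w_*)$. By (\ref{upper}), such a $\sigma$ is a local minimum of $S^{M_0}_\sigma(w_*)$. By (\ref{dI}) the Hessian there is $(M_0\br'-\bp')^T\br'$, which is therefore nonnegative. If $(M\br'-\bp')e=0$, it follows that $(M_0-M)|\br'e|^2\ge0$. Then $\br'e=\bp'e=0$, and so $e=0$.

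For $\sigma=(s,t)\in\cN$, solve (\ref{eik}) backward in $\tau$ from the data
\[
S_\sigma(0,w)=S^M_\sigma(w),\qquad a_\sigma(0,w)=B(\sigma).
\]
Write $\sigma_\tau=(s,t+\tau)$. For small $\tau_0$ the solutions are smooth on $[-\tau_0,0]\times\mathcal Q$, with $\sigma_\tau\in\cN'$ and $\nabla^2S_\sigma\ge M_0+1$. The curve $\tau\mapsto\br(\sigma_\tau)$ is a characteristic, on which $S_\sigma=I(\sigma_\tau)$ and $\nabla S_\sigma=\bp(\sigma_\tau)$. By (\ref{upper}),
\begin{equation}
S_\sigma(\tau,w)\ge V(w)+\tfrac12|w-\br(\sigma_\tau)|^2. \label{gap}
\end{equation}
So $S_\sigma(\tau,w)=V(w)$ exactly when $\sigma_\tau\in\cM(w)$. Define
\[
\hat g(\tau,w)=\frac N{2\pi}e^{N\Phi(\gamma)}\int_\cN|J_M(\sigma)|^{1/2}a_\sigma(\tau,w)e^{-NS_\sigma(\tau,w)}d\sigma .
\]

Take a small disc $\cO$ centered at $w_*$, and then reduce $\tau_0$. By (\ref{usc}) we may assume the following. If $w$ is near $\overline\cO$, $-\tau_0\le\tau\le0$ and $\sigma_\tau\in\cM(w)$, then $\sigma$ lies in a fixed compact subset of the interior of $\cN$ on which $J_M\ne0$. Integrating over the disc of radius $\ep$ about such a $\sigma$ gives $\hat g\ge\ep e^{N\Psi}/C$. By (\ref{crude}),
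\begin{equation}
g(w)\le e^{o(N)}\hat g(\tau,w)\quad\text{uniformly for these }(\tau,w). \label{dom}
\end{equation}
We may also assume that $\br(\sigma_\tau)\in\cO$ for $\sigma\in\cM(w_*)$ and $-\tau_0\le\tau\le0$. The starting points $\br(\sigma_{-\tau_0})$ of these arcs form a compact subset of $\mathfrak R$, by Result \ref{Rgeom}. Let $\mathcal U\subset\mathfrak R\cap\cO$ be a compact neighborhood of this set, and put $E=\{-\tau_0\}\times\mathcal U$.

We evaluate $\hat g$ at $(\tau,w)\in E$. The phase has a unique minimum $\sigma$, given by $\cM(w)=\{\sigma_\tau\}$. Let $P=\nabla^2S_\sigma$, and let $\Xi$ be the Jacobian matrix of the characteristic flow of $S_\sigma$ from time $0$ to time $\tau$. Along the ray, both $(\Xi,P\Xi)$ and $(\br',\bp')$ solve the linearized Hamiltonian system. Hence $\Xi^T(P\br'-\bp')$ does not depend on time. At $\sigma_\tau$ we have $\bp'=\nabla^2V\,\br'$. With (\ref{liou}) this gives
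\[
J_M(\sigma)=\det\Xi\cdot J(\sigma_\tau)\det(P-\nabla^2V),\qquad a_\sigma(\tau,w)=B(\sigma_\tau)(\det\Xi)^{-1/2}.
\]
For nearby parameters, $S_\sigma(\tau,\cdot)-V$ vanishes with its gradient at $\br(\sigma_\tau)$. So the Hessian of the phase with respect to $\sigma$ is $\br'^T(P-\nabla^2V)\br'$. It is positive definite by (\ref{gap}), and its determinant is $J(\sigma_\tau)^2\det(P-\nabla^2V)$. Laplace's method and Result \ref{Rray} now yield
\begin{equation}
\hat g\sim\frac{B(\sigma_\tau)}{\sqrt{|J(\sigma_\tau)|}}\,e^{N\Psi}\sim g\quad\text{uniformly on }E. \label{onE}
\end{equation}

Integrating (\ref{T1}) over $\sigma$ gives $\cT_{w_N}\hat g\sim\hat g(0,w_N)$. For $\sigma$ in a small neighborhood of $\cM(w_*)$, (\ref{T2}) applies. For the other $\sigma\in\cN$ we have $S_\sigma(0,w_N)\ge V(w_*)+1/C$, so by (\ref{T1}) their total contribution is exponentially smaller than $\hat g(0,w_N)$. Thus
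\[
\cT_{w_N}(\hat g1_{E^c})\le Ce^{-N/C}\hat g(0,w_N).
\]
Combining this with (\ref{dom}) and (\ref{onE}), we get $g(w_N)=\cT_{w_N}g\sim\hat g(0,w_N)$. The sequence $w_N$ was arbitrary, so the second main result follows.

\begin{result}\label{Runif}
Let the assumptions of Section 2 hold. Let $\mathcal K\subset\D^\circ$ be any compact set, and let $\cN\subset\mathcal A$ be a compact set whose interior contains $\cM(\mathcal K)$. For every sufficiently large fixed $M$,
\begin{equation}
g(w)=(1+o(1))\,\frac{N}{2\pi}\,e^{N\Phi(\gamma)}
\int_\cN B(\sigma)\sqrt{|\det(M\br'-\bp')|}\;e^{-NS^M_\sigma(w)}\,d\sigma \label{main2}
\end{equation}
uniformly over the lattice points $w\in\mathcal K$. Here $B$ and $S^M_\sigma$ are given by (\ref{B}) and (\ref{SM}).
\end{result}

\section{Sources without feedback}

If the rates do not depend on $y$, then $p=-s$ is constant on each ray, and $\Psi_y=s$ on $\mathfrak R$. We write $\theta=-s$. The equation $H=0$ gives $b+d-\theta(z-\gamma)=be^q+de^{-q}>0$ on a ray, and
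\begin{equation}
\dot z^2=\mathcal P(z,\theta):=\left[b+d-\theta(z-\gamma)\right]^2-4bd. \label{P}
\end{equation}

\subsection{The Anick--Mitra--Sondhi model}

Let $\lambda$ be constant and $\mu=1$. We show that $\br$ is injective on $\mathcal A$ and that $J\ne0$, so that every interior point is regular. Here $\rho=\gamma-\lambda+\lambda\gamma$. Put
\[
\phi=\gamma+\lambda-\lambda\gamma,\qquad \mathsf a=\phi\theta-(\lambda+1)\rho,\qquad \Delta=\sqrt{(\theta+\lambda-1)^2+4\lambda}.
\]
Then $\mathcal P=\rho^2-2\mathsf a(z-\gamma)+\Delta^2(z-\gamma)^2$, and so
\[
\ddot z=\Delta^2(z-\gamma)-\mathsf a,\qquad \dot z=\rho\cosh\Delta t-\frac{\mathsf a}{\Delta}\sinh\Delta t .
\]
With $\theta_0=\rho/[\gamma(1-\gamma)]$ we have
\[
\mathsf a^2-\rho^2\Delta^2=4\lambda\gamma(1-\gamma)\,\theta(\theta-\theta_0).
\]
In particular the zero of $\mathsf a$ lies in $(0,\theta_0)$, and $\mathsf a>\rho\Delta$ exactly when $\theta>\theta_0$. Rays with $\theta\le\theta_0$ always rise. A ray with $\theta>\theta_0$ turns once, and returns to $z=\gamma$ at the time $T$ given by $\tanh(\Delta T/2)=\rho\Delta/\mathsf a$. Integrating the equation for $\ddot z$, we find that $y$ then equals
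\[
Y(\theta)=\frac{\mathsf aT-2\rho}{\Delta^2}
=2\rho^3\int_0^1\frac{v^2\,dv}{(1-v^2)\mathsf a^2+4\lambda\gamma(1-\gamma)v^2\theta(\theta-\theta_0)} .
\]
The denominator divided by $\theta$ has a positive derivative for $\theta>\theta_0$. Hence $(\theta Y)'<0$, and also $Y'<0$.

Fix $z>\gamma$. A rising ray crosses this level at
\[
y=Y_+(\theta)=\int_\gamma^z\frac{(v-\gamma)\,dv}{\sqrt{\mathcal P(v,\theta)}},
\]
and a falling ray crosses it at $Y(\theta)-Y_+(\theta)$. By (\ref{P}), lowering $\theta$ increases $\mathcal P$ on $(\gamma,z]$. So the rays that reach $z$ form an interval, on whose interior $Y_+'>0$. Two rising crossings are therefore distinct, and so are two falling ones. If the ray $\theta_1$ is rising, the ray $\theta_2$ is falling and $\theta=\max(\theta_1,\theta_2)$, then
\[
Y_+(\theta_1)\le Y_+(\theta)\le Y(\theta)-Y_+(\theta)\le Y(\theta_2)-Y_+(\theta_2).
\]
Equality holds throughout only at the turning point of a single ray.

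Now fix $z\le\gamma$. The crossing is at $y=Y-Y_-$, where
\[
\theta Y_-(\theta)=\int_z^\gamma(\gamma-v)\left[\frac{(d-b)^2}{\theta^2}+\frac{2(\gamma-v)(b+d)}{\theta}+(\gamma-v)^2\right]^{-1/2}dv
\]
and $b,d$ are evaluated at $v$. This is nondecreasing in $\theta$, so $(\theta y)'<0$. Hence $y$ takes each positive value at most once, and $y'<0$ there.

Thus $\br$ is injective. Where $\dot z\ne0$, the Jacobian $J$ is $\dot z$ times the derivative of $y$ with respect to $s$ at fixed $z$, and this is nonzero by the above. At a turning point $J=-z_s(z-\gamma)$. Differentiating (\ref{P}) there gives $\mathcal P_zz_s=\mathcal P_\theta<0$, so again $J\ne0$. We conclude that $\mathfrak R=\D^\circ$.

The ray $s=0$ is the curve
\[
y=Y_0(z)=\frac{z-\gamma}{\lambda+1}-\frac{\rho}{(\lambda+1)^2}\ln\frac{(\lambda+1)z-\lambda}{\rho},\qquad\gamma<z<1 .
\]
The ordering of the crossings shows that $\Psi_y=s>0$ if $z>\gamma$ and $y<Y_0(z)$, and that $s<0$ at all other interior points off this curve. Also $\Psi(0,z)=-\infty$ for $z>\gamma$, since no path in $\D$ from $o$ ends there. So the hypotheses in the second part of Result \ref{Rray} hold off the curve.

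Our rays, $\Psi$ and $J$ are those of \cite{DK}, whose variable $u$ is our $e^{-q}$. The amplitude there is
\[
\mathbb K=\frac{\sqrt\rho}{2\pi s}\sqrt{\frac{\omega}{zJ}},\qquad \frac{\dot\omega}{\omega}=\frac{\lambda e^q}{z},\qquad \omega(s,0)=-\frac1{1-\gamma}.
\]
The logarithmic derivative of $\omega/z$ is $\lambda e^q+e^{-q}=-H_{zq}$. Since $J<0$ and $\kappa(\gamma)=[2\pi\gamma(1-\gamma)]^{-1/2}$, we get $\mathbb K=A/s$. This gives the following.

\begin{result}\label{RAMS}
For constant $\lambda$, $\mu=1$ and $\lambda/(\lambda+1)<\gamma<1$, every point of $\D^\circ$ is regular. Let $(y,z)=(\ep x,\ep k)$ range over a compact subset of $\D^\circ$ that does not meet the curve $y=Y_0(z)$. Then, uniformly,
\begin{align*}
F_k(x)&\sim\ep\,\mathbb K e^{\Psi/\ep}&&\text{if }z>\gamma\text{ and }y<Y_0(z),\\
F_k(\infty)-F_k(x)&\sim-\ep\,\mathbb K e^{\Psi/\ep}&&\text{otherwise.}
\end{align*}
\end{result}

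\subsection{Interacting sources}

Points that are not regular do occur, even without feedback. For $z>\gamma$ let $\Theta(z)=(\sqrt d-\sqrt b)^2/(z-\gamma)$. Suppose that $\Theta$ decreases strictly on $(\gamma,z_1]$, that $\Theta'(z_1)=0$, and that $\Theta(z_2)<\Theta(z_1)$ for some $z_2\in(z_1,1)$. Such rates are obtained from constant ones by adding to $\mu$ a smooth bump slightly above $z=\gamma$. This preserves (A1) and (A2).

By (\ref{P}), on a ray above $z=\gamma$ the quantity $\dot z^2$ is a positive multiple of $\Theta(z)-\theta$. So the ray with $\theta=\Theta(z_1)$ tends to the level $z_1$ and never returns. Suppose that all points $(y,\gamma)$ with $y>0$ were regular. Then $\theta=V_y(y,\gamma)$ would be continuous and never equal to $\Theta(z_1)$. A returning ray with $\theta<\Theta(z_1)$ has $\theta>0$ and passes the level $z_1$, so it returns with $y$ bounded away from zero. Hence $V_y(y,\gamma)>\Theta(z_1)$ for small $y$, and therefore for all $y$. But a path that waits at the level $z_2$ gives $V(y,\gamma)\le C+\Theta(z_2)y$ for large $y$. This is a contradiction.

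\section{Summary and discussion}

For smooth, bounded, positive switching rates that satisfy (A1) and (A2), the stationary density in the interior of $\D$ is determined to leading order by the rays from $(0,\gamma)$. The behavior of the sources while the buffer is empty enters only through the factor $\kappa(\gamma)e^{N\Phi(\gamma)}$. The formulas apply as follows.

\begin{enumerate}
\item On any compact subset of $\D^\circ$, the density is given by the integral (\ref{main2}). It needs only the solution of (\ref{ham}) and of its linearization.

\item On compact subsets of the open set $\mathfrak R$, which has full measure,
\[
g(y,z)\sim\kappa(\gamma)\sqrt{\frac{\rho}{2\pi|J|}}\,
\exp\left[N\Psi(y,z)-\frac12\int_0^t\left(b_ze^q-d_ze^{-q}\right)dt\right].
\]

\item For constant rates $\mathfrak R=\D^\circ$, and integration in $y$ gives the ray formulas of \cite{DK}. For interacting sources $\mathfrak R$ can be smaller than $\D^\circ$, and (\ref{main2}) covers the remaining points.
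\end{enumerate}

We have not estimated the rate at which the relative error tends to zero. The layers along $y=0$, $z=0$ and $z=1$, which are described in \cite{DK} and \cite{DK2} for constant rates, remain to be analyzed for the general model.

\end{document}
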